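# Persistence of Incurred But Not Reported Claims under Fractional Poisson and Other Infinite-Mean Renewal Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long an insurer waits until no Incurred But Not Reported claim is outstanding. Equivalently, it studies the busy period of an infinite server queue. Claims follow a renewal process whose interarrival tail is regularly varying with index $-\alpha\in(-1,0)$. Reporting delays are independent, and both distributions are continuous. Suppose that the expected number of unreported claims tends to a limit $\ell\in(0,\infty)$. It is shown that the busy period then has a regularly varying tail of index $-\rho$, where $\rho\in(0,\alpha)$ solves $(\alpha-\rho)\Gamma(\rho)\Gamma(1-\alpha)=\ell\,\Gamma(1-\alpha+\rho)$. Conversely, the tail index of the busy cycle determines $\ell$. In this regime we also obtain the tails of the idle period and of the number of claims in a cycle, a generalized arcsine law, and the limit law of the fraction of idle time. For fractional Poisson arrivals and Pareto delays with the same index, the expected number of cycles is found exactly at all times. Sharp asymptotics are given when the two indices differ.

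## 1 Introduction

A claim is Incurred But Not Reported (IBNR) from its occurrence until the end of its reporting delay. The number of such claims is also the number of customers in an infinite server queue. Cheung et al. (2019) derived the joint moments of the IBNR process under renewal arrivals. For fractional Poisson arrivals of index $\alpha\in(0,1)$ and Pareto delays of index $\eta$, they used the decay of the correlation to decide when the process is long-range dependent. They also observed that the expected IBNR amount tends to infinity if $\eta<\alpha$, to zero if $\eta>\alpha$, and to a positive constant if $\eta=\alpha$.

This paper examines a different kind of memory, particularly in the balanced case $\eta=\alpha$. What is the probability that some claim is outstanding at *every* moment between $s$ and $t$? The correlation decays like $t^{-\alpha}$ for all $\eta\le\alpha$, whatever the scale parameters. We find that at $\eta=\alpha$ the probability in question decays with a smaller exponent, which varies continuously with those parameters.

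Busy cycles under renewal arrivals were first studied in the theory of type II counters. Takács (1956) and Pyke (1958) obtained integral equations for them, and Dvurečenskij and Ososkov (1984) studied their solutions. Recent work on infinite means concerns whether the system empties at all. Popov (2024) treats Poisson arrivals, and Foss and Glynn (2026) classify the queue with renewal arrivals as transient, recurrent or positive recurrent. We claim no novelty for the recurrence and transience statements implied by our results.

The closest work on rates is Denisov et al. (2022). In queueing language, they consider arrivals at unit intervals and delay tails equivalent to $c/t$ with $0<c<1$, and show that recurrence times have regularly varying tails of index $-(1-c)$. Poisson arrivals lead to the random covering problem of Fitzsimmons et al. (1985). In both settings the probability of an empty system is an explicit product or exponential. With infinite-mean arrivals it is an average over a random walk that obeys no law of large numbers. To the best of our knowledge, the tail of the busy period has not been determined in the balanced infinite-mean case.

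More is known at fixed times. Iksanov (2012) found a geometric limit in the corresponding regime of the Bernoulli sieve, and Iksanov et al. (2014) found an exponential limit for the associated renewal shot noise. The function $\Phi$ used below is, up to a rescaling of its argument, the Lamperti exponent in Iksanov et al. (2017). Our Proposition 3 refines these fixed-time limits. The main new step is to extract the tail of the busy cycle from that refinement.

We now define the model. The interarrival times $\{\tau_i\}_{i\ge1}$, the delays $\{L_i\}_{i\ge1}$ and the claim amounts $\{X_i\}_{i\ge1}$ are independent iid sequences of strictly positive random variables. The distribution functions $F=1-\overline F$ of $\tau_i$ and $W=1-\overline W$ of $L_i$ are continuous. Put $T_0=0$, $T_n=\tau_1+\dots+\tau_n$, $N(t)=\max\{n:T_n\le t\}$ and $m(t)=\mathbb E[N(t)]$. For a force of interest $\delta\ge0$, the discounted IBNR amount and the IBNR count are
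$$
Z_\delta(t)=\sum_{i\ge1}e^{-\delta(T_i+L_i)}\mathbf 1_{\{T_i\le t<T_i+L_i\}}X_i,\qquad Q(t)=\sum_{i\ge1}\mathbf 1_{\{T_i\le t<T_i+L_i\}}.
$$
They vanish at the same times, so $\delta$ and the claim amounts play no further role.

A claim *opens a cycle* if all earlier claims have been reported when it occurs. A cycle consists of a busy period of length $B$, during which $Q>0$, followed by an idle period of length $I$. It has length $C=B+I$ and contains $\nu$ claims. If $B=\infty$, we set $I=0$ and $\nu=\infty$, and no further cycle opens. By the strong Markov property, successive cycles are iid. The number of cycles opened by time $t$ is denoted by $K(t)$, and $H(t)=\mathbb E[K(t)]$.

## 2 Outline of results and persistence of IBNR process

We write $g\in\mathrm{RV}_p$ if $g$ is regularly varying at infinity with index $p$. The standing assumption of the paper is
$$
\overline F\in\mathrm{RV}_{-\alpha}\quad\text{for some }0<\alpha<1.\tag{2.1}
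$$

**Definition 1.** The IBNR process has *persistence exponent* $p$ if the function $t\mapsto\mathbb P(Z_\delta(u)>0\text{ for all }u\in[s,t])$ belongs to $\mathrm{RV}_{-p}$ for every $s$ with $F(s)>0$. $\square$

For $0<\ell<\infty$, let $\rho=\rho(\ell)\in(0,\alpha)$ solve
$$
\boxed{\;(\alpha-\rho)\,\frac{\Gamma(\rho)\Gamma(1-\alpha)}{\Gamma(1-\alpha+\rho)}=\ell\;}\tag{2.2}
$$
The left-hand side equals $(\alpha-\rho)\int_0^1y^{\rho-1}(1-y)^{-\alpha}\mathrm dy$, which decreases strictly from $\infty$ to $0$. The solution therefore exists and is unique. Put $\rho(0)=\alpha$ and $\rho(\infty)=0$.

Section 3 assumes no particular distributions. Theorem 1 shows that, for every $\ell\in[0,\infty]$,
$$
\overline W(t)/\overline F(t)\to\ell\quad\Longleftrightarrow\quad\mathbb P(C>\cdot)\in\mathrm{RV}_{-\rho(\ell)}.
$$
For finite $\ell$, this is also equivalent to $\mathbb E[Q(t)]\to\ell$. When $0<\ell<\infty$, Theorem 2 gives the tails of $B$, $I$ and $\nu$. Corollary 1 then shows that the persistence exponent is $\rho$ and that, for $0<x<1$,
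$$
\lim_{t\to\infty}\mathbb P\big(Z_\delta(u)>0\text{ for all }u\in[xt,t]\big)=\frac{\ell}{1+\ell}\,\frac{\sin\pi\rho}{\pi}\int_0^xy^{\rho-1}(1-y)^{-\rho}\,\mathrm dy.\tag{2.3}
$$
In the same regime, Theorem 3 identifies the limit law of the fraction of idle time. Theorem 4 treats the busy period when $\ell=\infty$, and when $\ell=0$ with a regularly varying delay tail.

Section 4 specializes to fractional Poisson arrivals with parameters $(\lambda,\alpha)$ and delays with tail $(1+t/\theta)^{-\eta}$. The results are summarized below, where $\propto$ means asymptotic equivalence up to a positive constant. In the middle column, $\ell=\lambda\theta^\alpha\Gamma(1-\alpha)$.

| | $0<\eta<\alpha$ | $\eta=\alpha$ | $\eta>\alpha$ |
|---|---|---|---|
| $\mathbb E[K(t)]$ | bounded | $\propto t^{\rho}$ | $\propto t^{\alpha}$ |
| $\mathbb P(C>t)$ | positive limit | $\propto t^{-\rho}$ | $\propto t^{-\alpha}$ |
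| $\mathbb P(B>t)$ | positive limit | $\propto t^{-\rho}$ | $\propto t^{-\eta}$ |
| Persistence exponent | $0$ | $\rho$ | $\eta$ |

The exponent has a jump of size $\alpha$ at $\eta=\alpha$. As $\lambda\theta^\alpha$ varies, the balanced case fills in the whole of this jump.

These results can be interpreted as follows. When $\eta>\alpha$, one long delay accounts for a long busy period. When $\eta=\alpha$, the tail of $B$ is heavier than the tail of $L$ by a power of $t$, so almost all long busy periods are sustained by overlapping shorter delays. The idle periods also have tail index $-\rho$, although each of them is only part of one interarrival time. This reflects a selection effect, since a long busy period tends to end inside a long gap between claims.

**Remark 1.** In the fractional Poisson case, (2.2) reads $(\alpha-\rho)\Gamma(\rho)/\Gamma(1-\alpha+\rho)=\lambda\theta^\alpha$. Formally setting $\alpha=1$ gives $\rho=1-\lambda\theta$, which has the same form as the exponent of Denisov et al. (2022). That exponent reaches zero at a finite load, whereas for $\alpha<1$ our exponent is positive at every load. $\square$

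## 3 General results

A hat denotes a Laplace–Stieltjes transform. We use the following forms of Karamata's Tauberian theorem and the monotone density theorem, and refer to them together as (K). See Bingham et al. (1987, Section 1.7 and Corollary 8.1.7). Here $l$ is slowly varying, $t\to\infty$ and $a\downarrow0$.

- For nondecreasing $G\ge0$ and $p\ge0$, $G(t)\sim t^pl(t)$ if and only if $\widehat G(a)\sim\Gamma(1+p)a^{-p}l(1/a)$.
- If in addition $p>0$ and $G$ has a monotone density, then this density is equivalent to $pt^{p-1}l(t)$.
- For a random variable $\xi\in[0,\infty]$ and $0\le p<1$, $\mathbb P(\xi>t)\sim t^{-p}l(t)$ if and only if $1-\mathbb E[e^{-a\xi}]\sim\Gamma(1-p)a^pl(1/a)$.

Let $\Psi=\Gamma'/\Gamma$, and define
$$
\Phi(q)=\frac{\Gamma(1-\alpha)\Gamma(1+q)}{\Gamma(1+q-\alpha)}.
$$
Then (2.2) can be written as $\Phi(\rho-1)=-\ell$.

**Lemma 1.** Let $0\le\ell<\infty$. The real solutions of $\Phi(r-1)=-\ell$ are $\rho_0=\rho$ and one number $\rho_j\in(-j,\alpha-j]$ for each $j\ge1$. With $w_j=1/\Phi'(\rho_j-1)>0$, one has the identity of meromorphic functions
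$$
\frac1{\ell+\Phi(q)}=\sum_{j\ge0}\frac{w_j}{q+1-\rho_j}.\tag{3.1}
$$
If $\ell>0$, then $w_j=1/(\ell d_j)$, where $d_j=\Psi(\rho_j-\alpha)-\Psi(\rho_j)$.

**Proof:** For $q>0$ we have $\Phi(q)=q\int_0^1y^{q-1}(1-y)^{-\alpha}\mathrm dy$. Expanding the second factor gives
$$
\Phi(q)=1+\sum_{n\ge1}\frac{\Gamma(n+\alpha)}{\Gamma(\alpha)\,n!}\,\frac q{q+n},
$$
and this extends to all $q$ other than the poles. Thus $\Phi$ increases strictly from $-\infty$ to $\infty$ on $(-1,\infty)$ and on each interval $(-j-1,-j)$, $j\ge1$. Since $\Phi(\alpha-1-j)=0$, the roots lie where stated.

The series also shows that $\ell+\Phi$ is a complete Bernstein function. The reciprocal of such a function is a Stieltjes function (Schilling et al. (2012, Theorem 7.3)). That is, it has the form $b+\int_{[0,\infty)}(q+x)^{-1}\sigma(\mathrm dx)$ with $b\ge0$ and $\sigma$ a positive measure. Here $b=0$ because $\Phi(\infty)=\infty$. The reciprocal is meromorphic and real on the real axis. By Stieltjes inversion, $\sigma$ therefore consists of atoms at the points $1-\rho_j$, with masses equal to the residues. The last assertion follows by logarithmic differentiation. $\square$

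It is convenient to add a claim at time $0$ with an independent delay $L_0$. In this *augmented system*, the first cycle starts at $0$ and represents $(B,I,\nu)$. Its IBNR count is $Q^\circ(t)=Q(t)+\mathbf 1_{\{L_0>t\}}$. Let $U(t)$ be the expected number of its cycles opened in $[0,t]$. For $a,b,c\ge0$, define
$$
\varphi(a,b,c)=1-\mathbb E\big[e^{-aB-bI-c\nu};B<\infty\big],
$$
and put $\varphi_B(a)=\varphi(a,0,0)$, $\varphi_I(a)=\varphi(0,a,0)$ and $\varphi_C(a)=\varphi(a,a,0)$. Then $\widehat U=1/\varphi_C$ and $H=U*F$. For all $\mathbf v,\mathbf v'\in[0,\infty)^3$,
$$
\varphi(\mathbf v)\le\varphi(\mathbf v+\mathbf v')\le\varphi(\mathbf v)+\varphi(\mathbf v').\tag{3.2}
$$

The first proposition is a form of the equation of Takács and Pyke.

**Proposition 1.** Let $\Pi(t)=\mathbb E\big[\prod_{k=1}^{N(t)}W(T_k)\big]$. Then $U$ has a unit atom at $0$, $\mathrm dU=W\,\mathrm dH$ on $(0,\infty)$, and
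$$
\Pi(t)=\int_{[0,t]}\overline F(t-x)\,\mathrm dU(x)=1-\int_0^t\overline W(x)\,\mathrm dH(x).\tag{3.3}
$$

**Proof:** Given the arrival times, claim $n$ of the augmented system opens a cycle with probability $\prod_{i=0}^{n-1}W(T_n-T_i)$. Reversing the order of $\tau_1,\dots,\tau_n$ gives $\mathrm dU=\sum_{n\ge0}\mathrm dU_n$, where
$$
\mathrm dU_n(x)=\mathbb E\Big[\prod_{k=1}^nW(T_k);\,T_n\in\mathrm dx\Big].
$$
Since $\mathrm dU_{n+1}=W\,\mathrm d(U_n*F)$, summation gives $\mathrm dU=W\,\mathrm dH$ on $(0,\infty)$. The first equality in (3.3) follows by splitting according to the value of $N(t)$. The middle expression equals $U(t)-H(t)$, which gives the second. $\square$

Let $A(t)=t-T_{N(t)}$ be the time since the last claim, and let $O(t)=T_{N(t)+1}-t$ be the time to the next. The following identity expresses a *ratio* of cycle transforms through quantities observed at a single time.

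**Proposition 2.** For $a>0$ and $b,c\ge0$,
$$
\frac{\varphi(a,b,c)}{\varphi(a,a,c)}=1+(b-a)\int_0^\infty e^{-at}\,\mathbb E\big[e^{-bO(t)-c(N(t)+1)};Q^\circ(t)=0\big]\mathrm dt.\tag{3.4}
$$

**Proof:** During an idle period, $O(t)$ is the remaining idle time, and $N(t)+1$ is the number of claims in the cycles opened so far. Summing over cycles, the integral equals
$$
\sum_{k\ge0}\big(1-\varphi(a,a,c)\big)^k\;\mathbb E\Big[e^{-aB-c\nu}\int_0^Ie^{-ax-b(I-x)}\mathrm dx;\,B<\infty\Big].
$$
The inner integral multiplied by $b-a$ is $e^{-aI}-e^{-bI}$. Hence the expectation multiplied by $b-a$ is $\varphi(a,b,c)-\varphi(a,a,c)$. The geometric series sums to $1/\varphi(a,a,c)$. $\square$

**Proposition 3.** Suppose that $\overline W(t)/\overline F(t)\to\ell\in[0,\infty)$. Then $\mathbb E[Q(t)]\to\ell$, and
$$
\big(Q(t),\,A(t)/t,\,O(t)/t,\,\overline F(t)N(t)\big)\Longrightarrow(Q_*,\,Y,\,YV,\,M).
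$$
The limit law depends only on $\alpha$ and $\ell$. Here $M>0$ almost surely, and $V$ is independent of $(Q_*,Y,M)$ with $\mathbb P(V>v)=(1+v)^{-\alpha}$. Moreover, $\mathbb P(Q_*=0)=1/(1+\ell)$ and
$$
\mathbb P(Y\in\mathrm dy,\,Q_*=0)=\sum_{j\ge0}w_j\,y^{-\rho_j}\,\mathrm dy,\qquad0<y<1.\tag{3.5}
$$

**Proof:** See Appendix A.1. $\square$

For $r,\gamma\ge0$, define
$$
\Lambda(r,\gamma)=1+(r-1)\int_0^\infty e^{-x}\,\mathbb E\big[e^{-rxYV-\gamma x^\alpha M};Q_*=0\big]\mathrm dx.
$$
By (3.5), the function $\Lambda(r):=\Lambda(r,0)$ is explicit:
$$
\Lambda(r)=1+(r-1)\sum_{j\ge0}w_j\int_0^1\!\!\int_0^\infty\frac{\alpha\,y^{-\rho_j}}{(1+ryv)(1+v)^{1+\alpha}}\,\mathrm dv\,\mathrm dy.\tag{3.6}
$$
In particular, $\Lambda(0)=\ell/(1+\ell)$.

**Lemma 2.** Suppose that $\overline W(t)/\overline F(t)\to\ell\in[0,\infty)$. If $a\downarrow0$ and $c/\overline F(1/a)\to\gamma\in[0,\infty)$, then
$$
\frac{\varphi(a,ra,c)}{\varphi(a,a,c)}\to\Lambda(r,\gamma)\qquad\text{for every }r\ge0.\tag{3.7}
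$$
Furthermore, as $r\to\infty$,
$$
\Lambda(r)\sim\kappa r^\rho,\qquad\text{where }\kappa=w_0\,\frac{\Gamma(\rho)^2\,\Gamma(1-\rho)\,\Gamma(1+\alpha-\rho)}{\Gamma(\alpha)}.\tag{3.8}
$$

**Proof:** Substitute $t=x/a$ in (3.4). Since $\mathbb P(Q^\circ(t)\ne Q(t))\to0$, Proposition 3 and dominated convergence give (3.7).

By monotone convergence, the term $j=0$ of the sum in (3.6) satisfies
$$
w_0r^{\rho-1}\,\mathbb E\Big[V^{\rho-1}\int_0^{rV}\frac{x^{-\rho}}{1+x}\mathrm dx\Big]\sim w_0r^{\rho-1}\,\mathbb E[V^{\rho-1}]\,\Gamma(\rho)\Gamma(1-\rho),
$$
and $\mathbb E[V^{\rho-1}]=\Gamma(\rho)\Gamma(1+\alpha-\rho)/\Gamma(\alpha)$.

For $j\ge1$ we have $\rho_j<0$. Hence $g(y)=\sum_{j\ge1}w_jy^{-\rho_j}$ is increasing, and it is integrable by (3.5). Choose $p\in(1-\rho,1)$. As $1/(1+x)\le x^{-p}$, the terms $j\ge1$ contribute at most
$$
r^{-p}\,\mathbb E[V^{-p}]\int_0^1y^{-p}g(y)\,\mathrm dy=o(r^{\rho-1}).
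$$
This proves (3.8). $\square$

We can now prove the main result.

**Theorem 1.** Assume (2.1). Let $\ell\in[0,\infty]$ and $\rho=\rho(\ell)$. The following are equivalent:

(a) $\overline W(t)/\overline F(t)\to\ell$;

(b) $\mathbb P(C>\cdot)\in\mathrm{RV}_{-\rho}$;

(c) $H\in\mathrm{RV}_\rho$.

If $\ell<\infty$, they are also equivalent to

(d) $\mathbb E[Q(t)]\to\ell$.

Whenever they hold,
$$
H(t)\,\mathbb P(C>t)\to\frac1{\Gamma(1+\rho)\Gamma(1-\rho)},\qquad\Pi(t)\sim\Phi(\rho)\,H(t)\,\overline F(t).\tag{3.9}
$$

**Proof:** We have $\widehat H(a)\sim\widehat U(a)=1/\varphi_C(a)$ as $a\downarrow0$. By (K), conditions (b) and (c) are equivalent, and they imply $U\sim H$ and the first part of (3.9). By (3.3),
$$
a\int_0^\infty e^{-at}\Pi(t)\,\mathrm dt=\frac{1-\widehat F(a)}{\varphi_C(a)}.\tag{3.10}
$$
Since $\Pi$ is nonincreasing and $1+\rho-\alpha>0$, (K) also gives the second part of (3.9).

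**Step 1: (a) implies (b) when $\ell<\infty$.** By (3.2) and $\varphi_B\le\varphi_C$,
$$
\varphi_I(ra)\le\varphi(a,ra,0)\le\varphi_I(ra)+\varphi_C(a).
$$
Dividing by $\varphi_C(a)$ and applying (3.7) yields
$$
\Lambda(r)-1\le\liminf_{a\downarrow0}\frac{\varphi_I(ra)}{\varphi_C(a)}\le\limsup_{a\downarrow0}\frac{\varphi_I(ra)}{\varphi_C(a)}\le\Lambda(r).\tag{3.11}
$$
Fix $x>0$, and write
$$
\frac{\varphi_C(xa)}{\varphi_C(a)}=\frac{\varphi_I(rxa)/\varphi_C(a)}{\varphi_I(rxa)/\varphi_C(xa)}.
$$
For large $r$, (3.11) places all limit points of this ratio, as $a\downarrow0$, in the interval
$$
\Big[\frac{\Lambda(rx)-1}{\Lambda(r)},\ \frac{\Lambda(rx)}{\Lambda(r)-1}\Big].
$$
By (3.8), both endpoints tend to $x^\rho$ as $r\to\infty$. Thus $\varphi_C$ is regularly varying at $0$ with index $\rho$, and (b) follows from (K).

**Step 2: (a) implies (b) when $\ell=\infty$.** By (3.10), $U(t)=\int_{[0,t]}\Pi(t-x)\,\mathrm d(1+m)(x)$, where the measure has a unit atom at $0$. Hence $U(t)\ge\Pi(t)m(t)$. Proposition 1 gives
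$$
\Pi(t)\ge\int_t^{2t}\overline W\,\mathrm dH\ge\overline W(2t)\big(U(2t)-U(t)\big).
$$
It follows that
$$
0\le\frac{U(2t)}{U(t)}-1\le\frac1{m(t)\overline W(2t)}.
$$
By (K), $m(t)\overline F(t)$ has a finite positive limit, so the right-hand side tends to zero. The monotone function $U$ is therefore slowly varying, and (b) follows from (K).

**Step 3: (c) implies (a).** For $x>1$, (3.3) gives
$$
\overline W(xt)\big(H(xt)-H(t)\big)\le\Pi(t)-\Pi(xt)\le\overline W(t)\big(H(xt)-H(t)\big).
$$
Divide by $H(t)\overline F(t)$ and use (3.9). If $\rho=0$, the second inequality forces $\overline W/\overline F\to\infty$. If $\rho>0$, all limit points of $\overline W/\overline F$ lie between
$$
\Phi(\rho)\frac{1-x^{\rho-\alpha}}{x^\rho-1}\qquad\text{and}\qquad x^\alpha\,\Phi(\rho)\frac{1-x^{\rho-\alpha}}{x^\rho-1}.
$$
As $x\downarrow1$, both bounds tend to $\Phi(\rho)(\alpha-\rho)/\rho=\ell$.

**Step 4: (a) is equivalent to (d) when $\ell<\infty$.** Proposition 3 gives one direction. Suppose that (d) holds, and recall that $\mathbb E[Q(t)]=\int_0^t\overline W(t-x)\,\mathrm dm(x)$. If $\ell=0$, then (a) follows from $\mathbb E[Q(t)]\ge\overline W(t)m(t)$. If $\ell>0$, taking transforms gives $1-\widehat W(a)\sim\ell(1-\widehat F(a))$, and (a) follows from (K). $\square$

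**Theorem 2.** Assume (2.1) and $\overline W(t)/\overline F(t)\to\ell\in(0,\infty)$. Then
$$
\mathbb P(B>t)\sim\frac\ell{1+\ell}\,\mathbb P(C>t),\qquad\mathbb P(I>t)\sim\kappa\,\mathbb P(C>t),
$$
with $\kappa$ given by (3.8). There is also a constant $\kappa'\in(0,\infty)$, depending only on $\alpha$ and $\ell$, such that
$$
\mathbb P\big(\nu>1/\overline F(t)\big)\sim\kappa'\,\mathbb P(C>t).
$$
The tails of $B$ and $I$ belong to $\mathrm{RV}_{-\rho}$, and the tail of $\nu$ belongs to $\mathrm{RV}_{-\rho/\alpha}$.

**Proof:** See Appendix A.2. $\square$

**Corollary 1.** Under the assumptions of Theorem 2:

(i) the persistence exponent is $\rho$, and (2.3) holds;

(ii) the probability that the $n$-th claim opens a cycle is regularly varying in $n$ with index $\rho/\alpha-1$.

**Proof:** The process is positive throughout $[s,t]$ exactly when $s$ and $t$ lie in the same busy period. Therefore
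$$
\mathbb P\big(Z_\delta(u)>0\text{ for all }u\in[s,t]\big)=\int_0^s\mathbb P(B>t-y)\,\mathrm dH(y).\tag{3.12}
$$
If the tail of $B$ is regularly varying and $s$ is fixed with $F(s)>0$, this is equivalent to $H(s)\mathbb P(B>t)$.

Now take $s=xt$. The ratio $\mathbb P(B>t(1-y))/\mathbb P(B>t)$ tends to $(1-y)^{-\rho}$ uniformly on $[0,x]$, and $H(ty)/H(t)\to y^\rho$. Theorem 2 and (3.9) then give (2.3).

For (ii), the proof of Proposition 1 shows that the probability is $u_n=\mathbb E[\prod_{k=1}^{n-1}W(T_k)]$, which is nonincreasing. Since $\sum_{n\ge1}u_nz^n=z/(1-\mathbb E[z^\nu])$, the assertion follows from Theorem 2 and (K). $\square$

Thus an observer at a large fixed time finds nothing outstanding with probability close to $1/(1+\ell)$, while for an arriving claim this probability tends to zero. The next result describes the proportion of time with nothing outstanding.

**Theorem 3.** Under the assumptions of Theorem 2, $t^{-1}\int_0^t\mathbf 1_{\{Z_\delta(u)=0\}}\mathrm du$ converges in distribution to a random variable $J\in[0,1]$. Its law is determined by
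$$
\mathbb E\Big[\frac1{1+bJ}\Big]=\frac1{1+b}\Big(1+\frac{\ell}{1+\ell}\cdot\frac b{\Lambda(1+b)}\Big),\qquad b>0,\tag{3.13}
$$
with $\Lambda$ given by (3.6). In particular, $\mathbb E[J]=1/(1+\ell)$, and
$$
\mathbb P(J\le x)\sim\frac{\ell}{(1+\ell)\kappa}\,\frac{\sin\pi\rho}{\pi\rho}\,x^\rho\qquad\text{as }x\downarrow0.
$$

**Proof:** See Appendix A.3. $\square$

**Theorem 4.** Assume (2.1).

(i) If $\overline W(t)/\overline F(t)\to\infty$, then $\mathbb P(B>t)\sim\mathbb P(C>t)$.

(ii) If $\overline W(t)/\overline F(t)\to0$ and $\overline W\in\mathrm{RV}_{-\eta}$ for some $\eta$, then $\mathbb P(B>t)\sim\mathbb P(C>t)\,\overline W(t)/\overline F(t)$.

The persistence exponent is $0$ in case (i) and $\eta$ in case (ii).

**Proof:** See Appendix A.4. $\square$

## 4 Fractional Poisson Process

In this section the claims follow the fractional Poisson process in its renewal form (Mainardi et al. (2004)). Thus $\widehat F(a)=\lambda/(\lambda+a^\alpha)$ with $\lambda>0$ and $0<\alpha<1$, so that
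$$
m'(t)=\frac{\lambda t^{\alpha-1}}{\Gamma(\alpha)},\qquad\overline F(t)\sim\frac{t^{-\alpha}}{\lambda\Gamma(1-\alpha)}.
$$
The delays have the Pareto tail $\overline W(t)=(1+t/\theta)^{-\eta}$ with $\theta,\eta>0$. For $s>\alpha$, put
$$
D(s)=\int_0^\infty(1+t/\theta)^{-s}\,\mathrm dH(t),\qquad k(s)=\lambda\theta^\alpha\,\frac{\Gamma(s-\alpha)}{\Gamma(s)}.
$$
The integral is finite because $\mathrm dH\le\mathrm dm$.

**Lemma 3.** If $\eta\ge\alpha$, then $D(s)=k(s)\{1-D(s+\eta-\alpha)\}$ for all $s>\alpha$.

**Proof:** Taking transforms in Proposition 1 and using $\widehat H=\widehat F\,\widehat U$ gives
$$
H(t)=m(t)-\int_0^tm(t-x)\overline W(x)\,\mathrm dH(x).
$$
Integrate $(1+t/\theta)^{-s}$ against both sides, and use the Beta integral
$$
\int_x^\infty(1+t/\theta)^{-s}\,m'(t-x)\,\mathrm dt=k(s)\,(1+x/\theta)^{\alpha-s}.\qquad\square
$$

### 4.1 Pareto delay with $\eta=\alpha$

Here $\overline W/\overline F\to\ell=\lambda\theta^\alpha\Gamma(1-\alpha)$. The numbers $\rho_j$ and $d_j$ are those of Lemma 1.

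**Proposition 4.** If $\eta=\alpha$, then for every $t\ge0$,
$$
\mathbb E[K(t)]=\sum_{j\ge0}\frac{(1+t/\theta)^{\rho_j}}{\rho_jd_j}.\tag{4.1}
$$
As $t\to\infty$, the terms $j\ge1$ sum to $O(t^{\rho_1})$, where $\rho_1<\alpha-1<0$. Moreover,
$$
\mathbb P(C>t)\sim\frac{d_0\sin\pi\rho}{\pi}\Big(\frac\theta t\Big)^\rho,\qquad\mathbb P(B>t)\sim\frac\ell{1+\ell}\,\frac{d_0\sin\pi\rho}{\pi}\Big(\frac\theta t\Big)^\rho.\tag{4.2}
$$

**Proof:** Since $k(s)=\ell/\Phi(s-1)$, Lemmas 3 and 1 give
$$
D(s)=\frac\ell{\ell+\Phi(s-1)}=\sum_{j\ge0}\frac1{d_j(s-\rho_j)}.
$$
This is a Laplace transform in the variable $\ln(1+t/\theta)$. By uniqueness, $H$ has density $\theta^{-1}\sum_jd_j^{-1}(1+t/\theta)^{\rho_j-1}$. Integrating,
$$
H(t)=\sum_{j\ge0}\frac{(1+t/\theta)^{\rho_j}-1}{\rho_jd_j}.
$$
The function $\Phi$ has a pole at $-1$, so (3.1) at $q=-1$ gives $\sum_j1/(\rho_jd_j)=0$. The series converges absolutely because its terms with $j\ge1$ have the same sign. This proves (4.1) and the error bound. Then (4.2) follows from (3.9) and Theorem 2. $\square$

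### 4.2 Pareto delay with $\eta\ne\alpha$

**Proposition 5.** If $\eta>\alpha$, then
$$
\mathbb E[K(t)]\sim p\,m(t),\qquad\mathbb P(C>t)\sim\overline F(t)/p,\qquad\mathbb P(B>t)\sim\overline W(t)/p,
$$
where
$$
p=\sum_{n\ge0}(-\lambda\theta^\alpha)^n\prod_{j=1}^n\frac{\Gamma(j(\eta-\alpha))}{\Gamma(\alpha+j(\eta-\alpha))}>0.
$$

**Proof:** Define $p=\Pi(\infty)=\mathbb E[\prod_{i\ge1}W(T_i)]$. It is positive because each factor is positive and $\mathbb E[\sum_{i\ge1}\overline W(T_i)]=k(\eta)<\infty$. By (3.10), $\varphi_C(a)\sim(1-\widehat F(a))/p$. The three asymptotic formulas follow from (K), (3.9) and Theorem 4(ii).

By (3.3), $p=1-D(\eta)$. Iterating Lemma 3 at the points $s=\alpha+j(\eta-\alpha)$ produces the series. The remainder vanishes because $k(s)\to0$ as $s\to\infty$ and $0\le D(s)\le1$ for $s\ge\eta$. $\square$

**Proposition 6.** If $0<\eta<\alpha$, then $\mathbb P(B=\infty)>0$ and $\mathbb E[K(\infty)]<\infty$. The last time at which nothing is outstanding has the tail
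$$
\mathbb P\big(Z_\delta(u)=0\text{ for some }u\ge t\big)\sim\frac{\alpha}{\alpha-\eta}\,\frac{t^{\eta-\alpha}}{\lambda\theta^\eta\,\Gamma(1-\alpha)}.
$$

**Proof:** Theorem 1 with $\ell=\infty$ gives $\Pi\sim H\overline F\in\mathrm{RV}_{-\alpha}$. By (3.3), $\mathrm dH=-\mathrm d\Pi/\overline W$. Integration by parts and Karamata's integral theorem yield
$$
H(\infty)-H(t)=\frac{\Pi(t)}{\overline W(t)}+\int_t^\infty\Pi\;\mathrm d\big(1/\overline W\big)\sim\frac\alpha{\alpha-\eta}\,\frac{\Pi(t)}{\overline W(t)}.
$$
In particular, $H(\infty)$ is finite. The number of cycles is geometric, so $H(\infty)=1/\mathbb P(B=\infty)$.

The event in the statement occurs exactly when the unique infinite cycle opens after $t$. Its probability is $\mathbb P(B=\infty)\{H(\infty)-H(t)\}$. Since $\Pi(t)\sim\overline F(t)/\mathbb P(B=\infty)$, the factor $\mathbb P(B=\infty)$ cancels and the result follows. $\square$

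## 5 Numerical Examples

**Example 1** *(Impact of the scale of the delay).* We take $\lambda=1.5$, $\alpha=0.6$ and $t=100{,}000$, as in the first numerical example of Cheung et al. (2019), and set $\eta=\alpha$. The table evaluates (2.2), the leading term of (4.1) and the asymptotic formula (4.2).

| $\theta$ | $\ell$ | $1/(1+\ell)$ | $\rho$ | $\mathbb E[K(t)]$ | $\mathbb P(B>t)$ | $\overline W(t)$ |
|---|---|---|---|---|---|---|
| 0.5 | 2.20 | 0.31 | 0.237 | 13 | 0.048 | 0.00066 |
| 1.0 | 3.33 | 0.23 | 0.170 | 6.1 | 0.12 | 0.0010 |
| 2.0 | 5.04 | 0.17 | 0.117 | 3.3 | 0.25 | 0.0015 |

The correlation exponent is $0.6$ in all three rows, while the persistence exponent halves between the first and the last. About $1{,}680$ claims are expected by time $t$, but only a few of them open a cycle. For $\theta=1$, the limiting mean backlog is just over three claims. Even so, the asymptotic formula indicates that about one busy period in eight outlasts $t$, compared with one delay in a thousand. $\square$

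## References

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Cheung, E.C.K., Rabehasaina, L., Woo, J.-K. and Xu, R. (2019). Asymptotic correlation structure of discounted Incurred But Not Reported claims under fractional Poisson arrival process. *European Journal of Operational Research* 276, 582–601. arXiv:1801.04691.

Denisov, D., Hinrichs, G., Kolb, M. and Wachtel, V. (2022). Persistence of autoregressive sequences with logarithmic tails. arXiv:2203.14772.

Dvurečenskij, A. and Ososkov, G.A. (1984). Note on type II counter problem. *Aplikace Matematiky* 29, 237–249.

Fitzsimmons, P.J., Fristedt, B. and Shepp, L.A. (1985). The set of real numbers left uncovered by random covering intervals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70, 175–189.

Foss, S. and Glynn, P.W. (2026). On recurrence of the infinite server queue. *Queueing Systems* 110, Article 11.

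Iksanov, A. (2012). On the number of empty boxes in the Bernoulli sieve II. *Stochastic Processes and their Applications* 122, 2701–2729.

Iksanov, A., Kabluchko, Z., Marynych, A. and Shevchenko, G. (2017). Fractionally integrated inverse stable subordinators. *Stochastic Processes and their Applications* 127, 80–106.

Iksanov, A., Marynych, A. and Meiners, M. (2014). Limit theorems for renewal shot noise processes with eventually decreasing response functions. *Stochastic Processes and their Applications* 124, 2132–2170.

Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Transactions of the American Mathematical Society* 88, 380–387.

Mainardi, F., Gorenflo, R. and Scalas, E. (2004). A fractional generalization of the Poisson processes. *Vietnam Journal of Mathematics* 32, 53–64.

Popov, S. (2024). On transience of $M/G/\infty$ queues. arXiv:2406.03517.

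Pyke, R. (1958). On renewal processes related to type I and type II counter models. *Annals of Mathematical Statistics* 29, 737–754.

Schilling, R.L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter.

Takács, L. (1956). On a probability problem arising in the theory of counters. *Proceedings of the Cambridge Philosophical Society* 52, 488–498.

## Appendix A

### A.1 Proof of Proposition 3

The Dynkin–Lamperti theorem (Bingham et al. (1987, Theorem 8.6.3)) states that, under (2.1), $A(t)/t$ converges in distribution to a variable $Y$ with the $\mathrm{Beta}(1-\alpha,\alpha)$ law. Note that $\mathbb E[Y^p]=1/\Phi(p)$ for $p\ge0$.

**Lemma 4.** Let either $R\in\mathrm{RV}_p$ with $p>0$, or $R\equiv1$ and $p=0$. Suppose that $h$ is measurable and locally bounded on $[0,\infty)$, and that $h(t)=(c+o(1))\overline F(t)R(t)$. Then
$$
\int_0^th(t-x)\,\mathrm dm(x)=\Big(\frac c{\Phi(p)}+o(1)\Big)R(t).
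$$

**Proof:** Put $g=h/\overline F$. Conditioning on the last arrival before $t$ shows that the integral equals $\mathbb E[g(A(t))]-h(t)$, and $h(t)=o(R(t))$. By regular variation, $g(ty)/R(t)\to cy^p$ locally uniformly in $y\in(0,1]$. This ratio is also bounded uniformly in $y\in[0,1]$ for large $t$. Hence $\mathbb E[g(A(t))]/R(t)\to c\,\mathbb E[Y^p]$. $\square$

Taking $h=\overline W$ and $R\equiv1$ gives $\mathbb E[Q(t)]\to\ell$.

**1. Joint moments.** Fix $q\ge0$. For a word $\omega=(\omega_1,\dots,\omega_n)\in\{0,1\}^n$, define
$$
g_\omega(t)=\mathbb E\Big[A(t)^q\sum_{1\le i_1<\dots<i_n\le N(t)}\ \prod_{r:\,\omega_r=1}\mathbf 1_{\{T_{i_r}+L_{i_r}>t\}}\Big].
$$
These functions are locally bounded, because $N(t)$ has moments of all orders. For the empty word, $g_\emptyset(t)=\mathbb E[A(t)^q]\sim t^q/\Phi(q)$. Let $\omega'=(\omega_2,\dots,\omega_n)$. Restarting the process at $T_{i_1}$ gives
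$$
g_\omega(t)=\int_0^t\overline W(t-x)^{\omega_1}\,g_{\omega'}(t-x)\,\mathrm dm(x).
$$
Suppose that $\omega$ contains $j$ zeros. Induction on $n$, using Lemma 4 with $R(t)=t^q\overline F(t)^{-j}$, shows that
$$
g_\omega(t)=(c_\omega+o(1))\,t^q\,\overline F(t)^{-j},\qquad c_\omega=\frac{\ell^{\,\omega_1}c_{\omega'}}{\Phi(q+j\alpha)},\qquad c_\emptyset=\frac1{\Phi(q)},\tag{A.1}
$$
where $\ell^0=1$.

The sum of $g_\omega(t)$ over all words with $k$ ones and $j$ zeros is
$$
\mathbb E\Big[A(t)^q\binom{Q(t)}k\binom{N(t)-k}j\Big].
$$
It follows that all mixed moments of $(Q(t),A(t)/t,\overline F(t)N(t))$ converge, and their limits depend only on $\alpha$ and $\ell$.

The first coordinate has limiting binomial moments $\ell^k$, which are those of a geometric law. The second coordinate is bounded. The third has limiting moments $j!/\{\Gamma(1-\alpha)^j\Gamma(1+j\alpha)\}$, which are those of a Mittag-Leffler law on $(0,\infty)$. Each of these laws has a finite exponential moment, so the mixed moments determine a unique joint law. The vector therefore converges in distribution to some $(Q_*,Y,M)$, and $M>0$ almost surely.

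**2. The law of $Y$ on $\{Q_*=0\}$.** Taking $j=0$ in (A.1) and using uniform integrability gives $\mathbb E[\binom{Q_*}kY^q]=\ell^k/\Phi(q)^{k+1}$. Summing against $(z-1)^k$ for $z$ close to $1$ yields
$$
\mathbb E\big[z^{Q_*}Y^q\big]=\frac1{\Phi(q)+\ell(1-z)}.
$$
By analyticity and continuity, this holds for all $z\in[0,1]$. At $z=0$, Lemma 1 gives
$$
\mathbb E[Y^q;Q_*=0]=\frac1{\ell+\Phi(q)}=\int_0^1y^q\sum_{j\ge0}w_jy^{-\rho_j}\,\mathrm dy.
$$
A finite measure on $[0,1]$ is determined by its moments, so (3.5) follows. The case $q=0$ gives $\mathbb P(Q_*=0)=1/(1+\ell)$.

**3. The time to the next claim.** Condition on the arrivals in $[0,t]$ and their delays. The event $\{O(t)>vA(t)\}$ then has probability $\overline F((1+v)A(t))/\overline F(A(t))$. Since $A(t)\to\infty$ in probability, this tends to $(1+v)^{-\alpha}$ in probability. Thus $O(t)/A(t)$ converges to $V$, jointly with the other three variables and independently of their limit. $\square$

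### A.2 Proof of Theorem 2

**1. Busy and idle periods.** Taking $r=c=0$ in (3.7) gives $\varphi_B(a)/\varphi_C(a)\to\ell/(1+\ell)$.

By Theorem 1, $\varphi_C(ra)/\varphi_C(a)\to r^\rho$. Hence (3.11) places all limit points of $\varphi_I(a)/\varphi_C(a)$ in the interval $[r^{-\rho}(\Lambda(r)-1),\,r^{-\rho}\Lambda(r)]$. Letting $r\to\infty$ gives $\varphi_I(a)/\varphi_C(a)\to\kappa$. Both tail formulas now follow from (K).

**2. Number of claims.** Let $a\downarrow0$ and $c\sim\gamma\overline F(1/a)$ with $\gamma>0$. By (3.2),
$$
\varphi(a,ra,0)\le\varphi(a,ra,c)\le\varphi(a,ra,0)+\varphi(a,a,c).
$$
Divide by $\varphi(a,a,c)$ and apply (3.7). Every limit point $S$ of $\varphi_C(a)/\varphi(a,a,c)$ satisfies
$$
\Lambda(r,\gamma)-1\le\Lambda(r)\,S\le\Lambda(r,\gamma)\qquad\text{for all }r\ge1.
$$
Since $\Lambda(r)\to\infty$, there is only one such point, which we denote by $S(\gamma)$. It depends only on $\alpha$, $\ell$ and $\gamma$. It is positive because $\Lambda(2,\gamma)>1$.

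Now take $c=\overline F(1/a)$ and fix $\varepsilon>0$. As $c\sim\varepsilon^{-\alpha}\overline F(1/(\varepsilon a))$, we obtain
$$
\frac{\varphi(\varepsilon a,\varepsilon a,c)}{\varphi_C(a)}\to\frac{\varepsilon^\rho}{S(\varepsilon^{-\alpha})}.
$$
By (3.2), $0\le\varphi(\varepsilon a,\varepsilon a,c)-\varphi(0,0,c)\le\varphi_C(\varepsilon a)$. All limit points of $\varphi(0,0,c)/\varphi_C(a)$ therefore lie in an interval of length $\varepsilon^\rho$. Since $\varepsilon$ is arbitrary, this ratio has a finite limit $\kappa''$, depending only on $\alpha$ and $\ell$.

If $\kappa''$ were zero, (3.2) and (3.7) would give $\Lambda(2,1)=\Lambda(2,0)$. This is impossible, because $M>0$ almost surely and $\mathbb P(Q_*=0)>0$. Consequently,
$$
1-\mathbb E\big[e^{-\overline F(t)\nu}\big]\sim\kappa''\,\Gamma(1-\rho)\,\mathbb P(C>t).
$$
Since $\overline F$ is continuous and belongs to $\mathrm{RV}_{-\alpha}$, the function $1-\mathbb E[e^{-c\nu}]$ is regularly varying at $0$ with index $\rho/\alpha<1$. By (K), the result holds with $\kappa'=\kappa''\,\Gamma(1-\rho)/\Gamma(1-\rho/\alpha)$. $\square$

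### A.3 Proof of Theorem 3

We use the double transform method of Lamperti (1958). Let $J^\circ(t)$ be the idle time of the augmented system in $[0,t]$. It differs from the idle time of the original system by at most $L_0$. For $b>0$, put $r=1+b$ and
$$
f_a(b)=a\int_0^\infty e^{-at}\,\mathbb E\big[e^{-abJ^\circ(t)}\big]\mathrm dt.
$$
The first busy period contributes $\varphi_B(a)$ to this integral. The first idle period contributes $\{\varphi(a,ra,0)-\varphi_B(a)\}/r$. Each completed cycle multiplies the later contributions by $1-\varphi(a,ra,0)$. Hence
$$
f_a(b)=\frac1r\Big(1+b\,\frac{\varphi_B(a)}{\varphi(a,ra,0)}\Big).
$$
By (3.7), this tends to the right-hand side of (3.13) as $a\downarrow0$.

For $0<b<1$, we also have $f_a(b)=\sum_{k\ge0}(-b)^kc_k(a)$, where
$$
c_k(a)=\frac{a^{k+1}}{k!}\int_0^\infty e^{-at}\,\mathbb E[J^\circ(t)^k]\,\mathrm dt\in[0,1].
$$
By compactness and uniqueness of power series, each $c_k(a)$ converges to a limit $c_k$. The function $\mathbb E[J^\circ(t)^k]$ is nondecreasing, so (K) gives $\mathbb E[J^\circ(t)^k]/t^k\to c_k$. Thus $J^\circ(t)/t$ converges in distribution to a variable $J\in[0,1]$ with moments $c_k$.

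Substituting $t=x/a$ in the definition of $f_a(b)$ shows that $f_a(b)\to\mathbb E[1/(1+bJ)]$ for every $b>0$. This proves (3.13). Since $\Lambda(1)=1$, the derivative at $b=0$ gives the mean.

Finally, (3.13) and (3.8) give, as $b\to\infty$,
$$
\frac1b\int_0^\infty e^{-y/b}\,\mathbb E[e^{-yJ}]\,\mathrm dy=\mathbb E\Big[\frac1{1+bJ}\Big]\sim\frac{\ell}{(1+\ell)\kappa}\,b^{-\rho}.
$$
By (K), $\mathbb E[e^{-yJ}]\sim\ell\,y^{-\rho}/\{(1+\ell)\kappa\,\Gamma(1-\rho)\}$ as $y\to\infty$. Karamata's Tauberian theorem at the origin (Bingham et al. (1987, Theorem 1.7.1′)) then gives the formula for $\mathbb P(J\le x)$. $\square$

### A.4 Proof of Theorem 4

**Part (i).** Fix $\ell'\ge1$, and compare with stochastically smaller delays having tail $\min(\overline W,\ell'\overline F)$. Proposition 3 gives $\limsup_{t\to\infty}\mathbb P(Q(t)=0)\le1/(1+\ell')$. Since $\ell'$ is arbitrary, $\mathbb P(Q^\circ(t)=0)\to0$. Then (3.4) with $b=c=0$ gives $\varphi_B(a)\sim\varphi_C(a)$, and the result follows from Theorem 1 and (K).

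**Part (ii).** We work in the augmented system. Let $n(t)$ be the expected number of indices $0\le i<\nu$ with $T_i\le t$. Every claim belongs to exactly one cycle, so $U*n=1+m$ and $\widehat n=\varphi_C/(1-\widehat F)$. By Theorem 1 with $\ell=0$ and (K), $n$ is slowly varying and
$$
n(t)\sim\mathbb P(C>t)/\overline F(t).
$$
It remains to show that $\mathbb P(B>t)\sim n(t)\overline W(t)$. Note that the event $\{i<\nu,\,T_i\le t\}$ depends only on $\tau_1,\dots,\tau_i$ and $L_0,\dots,L_{i-1}$.

**Lower bound.** Let $\xi$ count the indices $i<\nu$ with $T_i\le t$ and $L_i>t$. Then $\mathbb E[\xi]=n(t)\overline W(t)$. Dropping the restriction that the later claim of a pair belongs to the first cycle gives
$$
\mathbb E\Big[\binom\xi2\Big]\le n(t)\overline W(t)\cdot m(t)\overline W(t).
$$
Since $m(t)\overline W(t)\to0$, Bonferroni's inequality yields
$$
\mathbb P(B>t)\ge\mathbb P(\xi\ge1)\ge(1-o(1))\,n(t)\overline W(t).
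$$

**Upper bound.** Fix $\varepsilon\in(0,1)$. If $B>t$, at least one of the following occurs:

- some $i<\nu$ has $T_i\le\varepsilon t$ and $L_i>(1-\varepsilon)t$;
- $B>\varepsilon t$, and a claim incurred after $\varepsilon t$ is outstanding at $t$.

The first event has probability at most $n(\varepsilon t)\overline W((1-\varepsilon)t)$.

For the second, condition on the arrivals up to $\varepsilon t$ and their delays, which determine whether $B>\varepsilon t$. The claims from the next arrival onwards form a copy of the augmented system. Fix $y>0$ and split according to whether the next arrival lies in $(t-y,t]$. For $t>y/(1-\varepsilon)$, the conditional probability that one of these claims is outstanding at $t$ is at most
$$
\sup_{x\ge y}\mathbb P(Q^\circ(x)>0)+\sup_{x\ge(1-\varepsilon)t}\Big(1-\frac{\overline F(x)}{\overline F(x-y)}\Big).
$$
The second term vanishes as $t\to\infty$ by (2.1). The first vanishes as $y\to\infty$ because $\mathbb E[Q^\circ(x)]\to0$. Therefore
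$$
\mathbb P(B>t)\le n(\varepsilon t)\,\overline W((1-\varepsilon)t)+o(1)\,\mathbb P(B>\varepsilon t).
$$

The locally bounded function $R(t)=\mathbb P(B>t)/\{n(t)\overline W(t)\}$ thus satisfies
$$
R(t)\le(1-\varepsilon)^{-\eta}+o(1)+o(1)R(\varepsilon t).
$$
Iteration shows first that $R$ is bounded, and then that $\limsup_{t\to\infty}R(t)\le(1-\varepsilon)^{-\eta}$. Letting $\varepsilon\downarrow0$ proves the upper bound.

In both parts, the persistence exponent follows from (3.12). $\square$
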